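\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The finite volume violation of the replica symmetric bound in the analogical neural network with external field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how far the replica symmetric sum rule of Barra, Genovese and Guerra for the analogical neural network (the Hopfield model with Gaussian patterns) is from being a finite volume inequality, when a uniform field acts on the $N$ neurons. At every fixed load, noise level and nonzero field, we prove that the quenched pressure exceeds the largest replica symmetric value by at most $CN^{-1/2}\log N$.

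We then show that the exponent is optimal. For every small enough load there are a field and a noise level at which two replica symmetric solutions coexist, and the pressure converges to their common value from above, at the exact rate $N^{-1/2}$. At such a point the network has a first order transition, Guerra's bound and the Guerra--Toninelli superadditivity both fail, and the Gaussian equations for the overlap fluctuations show no singularity.
\end{abstract}

\section{Introduction}

Interpolation owes much of its strength in the theory of disordered systems to a sign. In the Sherrington--Kirkpatrick model the remainder of the replica symmetric sum rule is the average of a square. Hence the replica symmetric expression bounds the pressure at every size and in every external field \cite{Gsum}. A similar positivity gives superadditivity in the volume \cite{GT}.

Barra, Genovese and Guerra \cite{BGG} extended the sum rule to the analogical neural network, seen as a bipartite spin glass. Their remainder is the product of the fluctuations of two different overlaps, and it has no evident sign. Under a Gaussian hypothesis they also derived nine differential equations for these fluctuations. They solved them in the ergodic region at zero field, and pointed out that the scheme applies with external fields as well.

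The infinite volume limit is by now well understood. The annealed region was controlled in \cite{BGGT}, and asymptotic bounds for bipartite models were proved in \cite{Mourrat}. Non-convex models have since been solved, see \cite{BM,CHI} and also \cite{interp}. For the network at zero field, Camilli, Contucci and Mingione \cite{CCM} announced a variational formula in which the optimal radius of the hidden layer is unique, and showed that the nontrivial replica symmetric solution is unique too. In a uniform field, existence of the limit was proved in \cite{BD} and a Parisi formula in \cite[eq.~(1.15)]{ABCHIM}. The latter implies that the limiting pressure is at most the largest replica symmetric value $A^{RS}$.

It is therefore natural to ask whether the sum rule can be improved to a bound on the finite volume pressure $A_N$, exactly or up to the correction $O(1/N)$ that the fluctuation equations suggest. We show that in a field it cannot, and we find the exponent of the worst violation. For every load $\alpha>0$, inverse noise level $\beta>0$ and field $h\neq0$ we prove (Theorem \ref{th:upper})
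\[
A_N\le A^{RS}+C\,\frac{\log N}{\sqrt N}.
\]
For every small enough $\alpha>0$ we construct $\beta$ and $h$ such that, for large $N$ (Theorem \ref{th:lower}),
\[
\frac{c}{\sqrt N}\le A_N-A^{RS}\le\frac{C}{\sqrt N}.
\]
At this point the optimal radius is not unique, and the limit has a first order transition between two replica symmetric phases. The nine equations remain regular for both phases, although the correlation they should describe, integrated along the interpolation, diverges like $-\sqrt N$ (Theorem \ref{th:fluct}).

The upper bound uses the contact point argument of Mourrat \cite{Mourrat}. In place of ultrametricity and synchronization we use one identity, of Ghirlanda--Guerra type \cite{GG}, among the three mixed correlations introduced in \cite{BGG}. Unlike the quantitative arguments of \cite{BM,CHI}, it needs no symmetry of the configuration space. The example is located near the tricritical point of the Curie--Weiss model in a dichotomic random field \cite{Aharony}. For that model, and for finitely many patterns, the competition of phases through fluctuations of order $\sqrt N$ is classical \cite{Kulske,BEN}. At positive load one must in addition compute the free energy of each phase with error $o(\sqrt N)$. We do this by local convexity, an idea used for the Hopfield model by Bovier and Gayrard \cite{BG}, and by the cavity method \cite{Tal}.

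We stress that we work at $h\ne0$ throughout, and that we do not know whether the logarithm in the general bound can be removed.

In Sec.~\ref{s:model} we define the model and its replica symmetric pressure, and in Sec.~\ref{s:upper} we prove the upper bound. In Sec.~\ref{s:small} we solve the model at small radius, and in Sec.~\ref{s:example} we build the example. Sec.~\ref{s:fluct} deals with the fluctuation equations, and Sec.~\ref{s:end} contains our conclusions.

\section{Analogical neural network in external field}\label{s:model}

Fix $\alpha,\beta>0$ and $h\neq0$, and let $k=\lceil\alpha N\rceil$. The patterns are the columns of an $N\times k$ matrix $\xi$ of independent standard Gaussian variables, whose rows we call $\xi_i$. For neurons $\sigma\in\{-1,1\}^N$ we set
\[
Z_N=\sum_\sigma\exp\Big(\frac{\beta}{2N}|\xi^T\sigma|^2+h\sum_i\sigma_i\Big),\qquad A_N=\frac1N\E\log Z_N .
\]
The diagonal terms are kept; removing them subtracts $\beta k/2N$ from $A_N$. We write $\omega$ for a Boltzmann state and for its replicated versions, and $\av{\cdot}=\E\,\omega(\cdot)$. The symbol $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may depend on $\alpha,\beta,h$ but not on $N$, which is taken large.

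We freely use the Gaussian Poincar\'e and concentration inequalities, Bernstein's inequality, and the fact that an $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+x$ with probability at least $1-e^{-x^2/2}$ \cite{BLM,Ver}.

With $\eta$ a standard Gaussian variable, put
\[
g(a)=\E\log2\cosh(\sqrt a\,\eta+h),\qquad Q(a)=\E\tanh^2(\sqrt a\,\eta+h).
\]
Then $g'=(1-Q)/2$ and $Q\ge\frac12\tanh^2h$. Moreover $Q'$ is the Gaussian average of $(1-\tanh^2)(1-3\tanh^2)$, so $|Q'|\le1$. With $d=1-\beta(1-\bar q)>0$, the functional of \cite{BGG} and its self-consistency equations become
\begin{gather}
\mathcal A(\bar q,\bar p)=g(\alpha\beta\bar p)-\frac\alpha2\log d+\frac{\alpha\beta\bar q}{2d}-\frac{\alpha\beta}2\bar p(1-\bar q),\nonumber\\
\bar q=Q(\alpha\beta\bar p),\qquad \bar p=\beta\bar q/d^2.\label{self}
\end{gather}
We define $A^{RS}$ as the \emph{largest} value of $\mathcal A$ on the solutions of (\ref{self}) with $d>0$. This is the choice most favorable to an upper bound.

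It is convenient to parametrize these solutions by a radius. For $r>0$ and $0\le\rho<1$ let
\begin{gather*}
w(r)=\frac\alpha2\Big(1+\log\frac r{\alpha\beta}\Big)-\frac r{2\beta},\qquad
\Gamma(\rho)=\frac\alpha2\Big(\log(1-\rho)+\frac\rho{1-\rho}\Big),\\
\varphi(r,\rho)=g(r\rho)+\frac{r(1-\rho)}2+\Gamma(\rho),\qquad
\Phi(r)=w(r)+\min_\rho\varphi(r,\rho).
\end{gather*}
By the Lata\l a--Guerra lemma \cite[Prop.~A.14.1]{Tal}, $Q(a)/a$ is strictly decreasing. Hence the minimum is attained at the unique solution $\bar\rho=\bar\rho(r)\in(0,1)$ of
\begin{equation}\label{rho}
\alpha\bar\rho=r\,Q(r\bar\rho)(1-\bar\rho)^2 .
\end{equation}
Thus $\bar\rho$ is continuous and $\Phi$ is $C^1$. In the variables $a=r\rho$, $v=r(1-\rho)$,
\begin{equation}\label{av}
w+\varphi=g(a)+\frac v2-\frac r{2\beta}+\frac\alpha2\Big(\log\frac v{\alpha\beta}+\frac rv\Big).
\end{equation}
The choices $v=r$ and $v=\sqrt r$ show that $\Phi\to-\infty$ as $r\to0$ and as $r\to\infty$. Its critical points are given by
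\begin{equation}\label{crit}
\frac\alpha v=\frac1\beta-2g'(a),\qquad Q(a)=\frac{\alpha a}{v^2}.
\end{equation}
The substitution $a=\alpha\beta\bar p$, $v=\alpha\beta/d$ turns (\ref{crit}) into (\ref{self}) and (\ref{av}) into $\mathcal A$. Therefore
\[
A^{RS}=\max_{r>0}\Phi(r).
\]

We also split the partition function according to the radius, as in \cite{CCM,ABCHIM}. Linearize the square with a standard Gaussian $z\in\R^k$, and write $r=\beta|z|^2/N$, $y=z/|z|$. If $\nu$ is the uniform law on the unit sphere and $\mu_N$ is the law of $r$, then
\[
Z_N=\int e^{L(r)}\mu_N(dr),\qquad
L(r)=\log\sum_\sigma\int\nu(dy)\,e^{\sqrt r\,\sigma\cdot\xi y+h\sum_i\sigma_i}.
\]
The function $L(r)$ is nondecreasing in $r$ and $\sqrt{rN}$-Lipschitz in $\xi$. By Stirling's formula, $\mu_N$ has density $e^{Nw(r)+O(\log N)}$ on compact subsets of $(0,\infty)$. Put $\Lambda(r)=L(r)+Nw(r)$. Integration over $[r,r+1/N]$ gives, for fixed $r>0$,
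\begin{equation}\label{lapl}
\log Z_N\ge\Lambda(r)-C\log N .
\end{equation}
Conversely, let $r_+$ be a large constant, and let $\mathcal G$ be a grid of $O(N)$ points and mesh at most $1/N$ in $[\alpha\beta,r_+]$, endpoints included. Then
\begin{equation}\label{lapu}
NA_N\le\E\max_{r\in\mathcal G}\Lambda(r)+C\log N .
\end{equation}
Indeed, as $w(\alpha\beta)=0$, the radii below $\alpha\beta$ contribute at most $e^{\Lambda(\alpha\beta)}$ to $Z_N$. If $\|\xi\|\le(2+\sqrt\alpha)\sqrt N$, then $L(r)\le L(0)+(2+\sqrt\alpha)N\sqrt r$, so the same is true of the radii above $r_+$. The complementary event is exponentially unlikely, and can be neglected because all second moments involved are polynomial in $N$.

\section{Replica symmetric bound at finite volume}\label{s:upper}

In this section we bound $\E L(r)$. We use the two stochastic perturbations of \cite{BGG}, but leave their strengths free. With independent standard Gaussian vectors $\eta\in\R^N$, $\tilde\eta\in\R^k$ and $s,a,b\ge0$, let
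\begin{equation}\label{interp}
f=\frac1N\log\sum_\sigma\int\nu(dy)\exp\Big(\sqrt s\,\sigma\cdot\xi y+\sqrt a\,\eta\cdot\sigma+\sqrt{bN}\,\tilde\eta\cdot y+h\sum_i\sigma_i\Big),
\end{equation}
and $u(s,a,b)=\E f-(s+a+b)/2$. In terms of the overlaps $q_{12}=\sigma^1\cdot\sigma^2/N$ and $\rho_{12}=y^1\cdot y^2$, integration by parts gives
\begin{equation}\label{stream}
\partial_su=-\tfrac12\av{q_{12}\rho_{12}}\le0,\qquad
\partial_au=-\tfrac12\av{q_{12}},\qquad
\partial_bu=-\tfrac12\av{\rho_{12}} .
\end{equation}

At $s=0$ the parties decouple: $u(0,a,b)=\psi(a)+\chi_N(b)$, where $\psi(a)=g(a)-a/2$ and $\chi_N$ is the spherical contribution. Uniformly for $\rho$ in a compact subset of $(0,1)$,
\begin{align}
\chi_N(b)+\rho b/2&\le\Gamma(\rho)+C\log N/N&&\text{for all }b\ge0,\label{chiu}\\
\chi_N(b)+\rho b/2&\ge\Gamma(\rho)-C\log N/N&&\text{for }b=\alpha\rho/(1-\rho)^2.\label{chil}
\end{align}
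For (\ref{chiu}), let $B=\sqrt{bN}\tilde\eta$ and let $z$ be a centered Gaussian vector with covariance $(1-\rho)I/k$. Spherical averages of $e^{B\cdot z}$ increase with the radius, so
\[
e^{(1-\rho)|B|^2/2k}\ge\mathbb P(|z|\ge1)\int e^{B\cdot y}\nu(dy),
\]
and $\mathbb P(|z|\ge1)\ge N^{-C}e^{-N\Gamma(\rho)}$. For (\ref{chil}), restrict the integral to the cap $B\cdot y\ge\sqrt\rho\,|B|$, whose measure is at least $N^{-C}(1-\rho)^{k/2}$, and use $\E|B|=N\sqrt{\alpha b}+O(1)$.

Let a hat denote centering with respect to $\av\cdot$. Following \cite{BGG}, consider the three mixed correlations
\[
D=\av{\hat q_{12}\hat\rho_{12}},\qquad E=\av{\hat q_{12}\hat\rho_{13}},\qquad F=\av{\hat q_{12}\hat\rho_{34}} .
\]
The first of them can be negative only through the fluctuations of the perturbations $X=\eta\cdot\sigma/N$ and $Y=\tilde\eta\cdot y/\sqrt N$.

\begin{proposition}\label{p:cov}
For $a,b>0$ we have $D\ge-2\big(\av{\hat X^2}\av{\hat Y^2}/ab\big)^{1/2}$.
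\end{proposition}

\begin{proof}
Let $X_l,Y_l$ be the values on replica $l$. If $O$ is a function of $n$ replicas with no explicit dependence on $\eta$, integration by parts gives
\[
\av{\hat X_1O}=\sqrt a\,\Big\langle O\Big(\sum_{l=2}^n\hat q_{1l}-n\hat q_{1,n+1}\Big)\Big\rangle .
\]
The same holds with $Y,\tilde\eta,b,\rho$ in place of $X,\eta,a,q$. Using both formulas,
\[
\av{\hat X_1\hat Y_1}=\sqrt{ab}\,(2E-D),\qquad \av{\hat X_1\hat Y_2}=\sqrt{ab}\,(D-6E+6F).
\]
Consequently
\[
D=3(D-2E+F)+\frac{3\av{\hat X_1\hat Y_1}-\av{\hat X_1\hat Y_2}}{2\sqrt{ab}} .
\]
The first term is nonnegative, since
\[
D-2E+F=\frac1N\sum_{i,\mu}\E\big(\omega(\sigma_iy_\mu)-\omega(\sigma_i)\omega(y_\mu)\big)^2 .
\]
The Cauchy--Schwarz inequality bounds the second.
\end{proof}

\begin{proposition}\label{p:upper}
Let $h\ne0$. Uniformly for $r$ in a compact subset of $(0,\infty)$,
\[
\E\Lambda(r)\le N\Phi(r)+C\sqrt N\log N .
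\]
\end{proposition}

\begin{proof}
Put $\varepsilon=N^{-1/2}$, $\tau=r-s$ and $\gamma=\min(\bar\rho,\frac12\tanh^2h)$, and assume $2\varepsilon\le\min(\gamma,r)$. Proposition \ref{p:cov} degenerates at $ab=0$, so we introduce the barrier
\[
\Pi=\frac\tau{2\gamma}(x_1^2+x_2^2),\qquad x_1=(\gamma-a/\tau)_+,\quad x_2=(\gamma-b/\tau)_+ .
\]
It satisfies $\partial_a\Pi=-x_1/\gamma$, $\partial_b\Pi=-x_2/\gamma$ and $\partial_s\Pi\ge-x_1-x_2$. For a constant $M>0$ to be chosen, consider on $0\le s\le r-\varepsilon$, $a,b\ge0$ the function
\[
W=u-\psi(a+s\bar\rho)+\frac{\bar\rho\,b}2-\Pi-\varepsilon a-M\varepsilon\log\frac r\tau .
\]
Since $u\le\psi(a)+C\sqrt b-b/2$, we have $W\to-\infty$ as $a+b\to\infty$. Hence $W$ has a maximum point. Suppose that $s>0$ there.

\emph{First order conditions.} We have $\partial_aW>0$ at $a=0$ and $\partial_bW>0$ at $b=0$. Thus $a,b>0$ at the maximum and, with $Q_*=Q(a+s\bar\rho)\ge\gamma$,
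\[
\av{q_{12}}=Q_*+2x_1/\gamma-2\varepsilon,\qquad \av{\rho_{12}}=\bar\rho+2x_2/\gamma .
\]
The overlaps are at most one, so $x_1,x_2\le\gamma/2$, that is $a,b\ge\gamma\tau/2$. Moreover $\av{q_{12}}\av{\rho_{12}}\ge Q_*\bar\rho+2x_1+2x_2-2\varepsilon$. By (\ref{stream}),
\begin{equation}\label{contact}
0\le\partial_sW\le-\frac D2+\varepsilon-\frac{M\varepsilon}\tau .
\end{equation}

\emph{Second order conditions.} Keep $s,b$ fixed and replace $\sqrt a$ by a real variable $\lambda$. Then $f$ is convex in $\lambda$, with $f'=\omega(X)$, $f''=N\Var_\omega X$ and $\Var f\le(s+\lambda^2+b)/N$. Up to a constant, $\E f-W$ equals $g(\lambda^2+s\bar\rho)+\Pi+\varepsilon\lambda^2$. This function is $C^1$ and piecewise smooth, with second derivative at most $1+4+2=7$. At the maximum we therefore have
\[
\E f(\lambda+\delta)\le\E f(\lambda)+\delta\,\E f'(\lambda)+\tfrac72\delta^2\qquad(\delta\in\R).
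\]
It follows that $\E\Var_\omega X\le7/N$ and, by convexity, that for $\delta>0$
\[
|f'-\E f'|(\lambda)\le\frac72\delta+\frac1\delta\sum_{j=-1}^1|f-\E f|(\lambda+j\delta).
\]
Taking $\delta^4=\Sigma/N$, where $\Sigma=1+s+a+b$, we get $\av{\hat X^2}\le C\varepsilon\sqrt\Sigma$. The same argument applies to $Y$, since in the variable $\sqrt b$ the function $(1-\bar\rho)b/2+\Pi$ has second derivative at most $5$.

\emph{Conclusion.} Proposition \ref{p:cov} and $a,b\ge\gamma\tau/2$ now give
\[
D\ge-C\varepsilon\sqrt{\Sigma/ab}\ge-C'\varepsilon/\tau,
\]
with $C'$ independent of $M$. For large $M$ this contradicts (\ref{contact}). Hence the maximum is at $s=0$, where $W\le\Gamma(\bar\rho)+C\log N/N$ by (\ref{chiu}). Evaluating $W$ at $(r-\varepsilon,0,0)$ we find
\[
u(r,0,0)\le u(r-\varepsilon,0,0)\le\psi(r\bar\rho)+\Gamma(\bar\rho)+C\varepsilon\log N .
\]
This is the claim, because $\E L(r)/N=u(r,0,0)+r/2$.
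\end{proof}

By Gaussian concentration, exchanging the maximum and the expectation in (\ref{lapu}) costs at most $C\sqrt{N\log N}$. We have thus proved our first result.

\begin{theorem}\label{th:upper}
For all $\alpha,\beta>0$ and $h\ne0$ there is $C=C(\alpha,\beta,h)$ such that
\[
A_N\le A^{RS}+C\,\frac{\log N}{\sqrt N}\qquad\text{for every }N\ge2 .
\]
\end{theorem}

\section{Replica symmetric free energy at small radius}\label{s:small}

For the example we need the mean of $\Lambda(r)$ to a precision finer than its fluctuations, and some control of the fluctuations themselves. Let $\Xi=N^{-1/2}\sum_i\xi_i$, a standard Gaussian vector of $\R^k$.

\begin{proposition}\label{p:small}
There is an absolute constant $\kappa>0$ with the following property. Fix $h\ge1/2$ and $\alpha>0$. Uniformly over the $r$ such that
\begin{equation}\label{range}
\alpha/\kappa\le r\le\kappa,\qquad r\log(1/\alpha)\le\kappa,
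\end{equation}
we have, for large $N$,
\begin{gather*}
\E\Lambda(r)=N\Phi(r)+O(\log N),\\
\Var L'(r)\le CN,\qquad
\Cov\big(L(r),|\Xi|^2\big)\ge\tfrac17N\sqrt{\alpha r}.
\end{gather*}
\end{proposition}

\begin{proof}
Let $\bar q=Q(r\bar\rho)$, and note that $Q\ge1/10$ when $h\ge1/2$. We study (\ref{interp}) along the path
\[
a=(r-s)\bar\rho,\qquad b=(r-s)\bar q,\qquad0\le s\le r .
\]
All estimates are uniform in $s$. We call an event \emph{typical} if its probability is at least $1-Ce^{-cN}$. For small $\kappa$ the event $\|\xi\|\le2\sqrt N$ is typical. Below, $C_0$ denotes absolute constants.

\emph{Step 1: the effective potential is almost linear.} Put $h_i=h+\sqrt a\,\eta_i$ and, for $x\in\R^k$,
\[
U(x)=\sum_i\log\cosh(\xi_i\cdot x+h_i),\qquad V(x)=U(x)-\E_\xi U(x)-\nabla U(0)\cdot x .
\]
The function $\E_\xi U$ is radial, and $V$ and $\nabla V$ vanish at the origin. We claim that typically
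\begin{equation}\label{hess}
\sup_{|x|\le1}\|\nabla^2V(x)\|\le C_0N\sqrt{\alpha\log(1/\alpha)} .
\end{equation}
For a unit vector $e$, the form $\nabla^2V(x)[e,e]$ is the centered version of
\[
\sum_i\frac{(\xi_i\cdot e)^2}{\cosh^2(\xi_i\cdot x+h_i)} .
\]
Given $\eta$, the terms are independent and subexponential with absolute constants. Let $x$ range over an $\alpha$-net of the unit ball and $e$ over a $\frac14$-net of the sphere, with at most $(27/\alpha)^k$ pairs in all. Bernstein's inequality and a union bound give (\ref{hess}) on the net.

Next let $|x-x'|\le\alpha$. Since $\|\xi\|\le2\sqrt N$, at most $4k$ indices satisfy $|\xi_i\cdot(x-x')|>\sqrt\alpha$. The function $\cosh^{-2}$ is $1$-Lipschitz with values in $[0,1]$. Hence, writing $\xi_I$ for the submatrix with rows in $I$,
\[
\|\nabla^2U(x)-\nabla^2U(x')\|\le4N\sqrt\alpha+\max_{|I|=4k}\|\xi_I\|^2 .
\]
A union bound over at most $\alpha^{-4k}$ sets shows that the maximum is typically at most $C_0k\log(1/\alpha)$. Finally $\nabla^2\E_\xi U$ is $2N$-Lipschitz. This proves (\ref{hess}).

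\emph{Step 2: a Poincar\'e inequality.} The marginal of $\omega$ on $y$ has density proportional to $\exp(B\cdot y+V(\sqrt s\,y))$, where
\[
B=\sqrt s\sum_i\tanh(h_i)\,\xi_i+\sqrt{bN}\,\tilde\eta .
\]
Given $\eta$, the coordinates of $B$ are independent centered Gaussians of variance $s\sum_i\tanh^2h_i+bN$, which is typically at least $rN/20$. So typically $|B|\ge N\sqrt{\alpha r}/7$. By (\ref{range}) and (\ref{hess}), for small $\kappa$ the function $y\mapsto V(\sqrt s\,y)$ and its first two Euclidean derivatives are bounded by $|B|/100$ on the sphere.

Consider the geodesically convex cap $\mathcal C=\{y:B\cdot y\ge|B|/2\}$. As $k\le8\sqrt\kappa\,|B|$,
\[
\omega(\mathcal C^c)\le\frac{e^{-|B|/4+|B|/50}}{\nu(y_1\ge3/4)}\le e^{-|B|/5+k}\le e^{-cN}.
\]
On $\mathcal C$ the spherical Hessian of the log-density is at most $-|B|/2+|B|/50\le-|B|/4$. We now use the Brascamp--Lieb inequality in the following form \cite{KM}: on a convex domain of a manifold with nonnegative Ricci curvature, a probability measure whose log-density has Hessian at most $-K<0$ has Poincar\'e constant at most $1/K$. We conclude that typically, for all Lipschitz functions $O$,
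\begin{equation}\label{poinc}
\Var_\omega O(y)\le\Big(\frac4{|B|}+4\,\omega(\mathcal C^c)\Big)\operatorname{Lip}(O)^2\le\frac CN\operatorname{Lip}(O)^2 .
\end{equation}

\emph{Step 3: the overlaps concentrate.} Given $y$, the neurons are independent with means $m_i(y)=\tanh(\sqrt s\,\xi_i\cdot y+h_i)$. We have $|m|\le\sqrt N$, and $m$ is typically $2\sqrt N$-Lipschitz. Conditioning on $y$ and using (\ref{poinc}), we obtain for all vectors $e,e'$ and matrices $T$
\begin{equation}\label{vars}
\Var_\omega(e\cdot\sigma)\le C|e|^2,\quad
\Var_\omega(e'\cdot y)\le\frac CN|e'|^2,\quad
\Var_\omega(\sigma\cdot Ty)\le C\|T\|^2 .
\end{equation}
Let $\mathcal K$ be the covariance matrix under $\omega$ of the vector $(\sigma/\sqrt N,\,y,\,\sigma\otimes y/\sqrt N)$. Then $\|\mathcal K\|\le C/N$ typically, and $\|\mathcal K\|\le3$ always.

The thermal variances of $q_{12}$ and $\rho_{12}$ are at most $2\|\mathcal K\|$. The gradients of $\omega(q_{12})=|\omega(\sigma)|^2/N$ and of $\omega(\rho_{12})=|\omega(y)|^2$ with respect to $(\xi,\eta,\tilde\eta)$ have norm at most $2\sqrt N\|\mathcal K\|$. With $q_*=\av{q_{12}}$ and $\rho_*=\av{\rho_{12}}$, both in $[0,1]$, the Gaussian Poincar\'e inequality gives
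\begin{equation}\label{conc}
\av{(q_{12}-q_*)^2}+\av{(\rho_{12}-\rho_*)^2}\le C/N .
\end{equation}

\emph{Step 4: their means.} In (\ref{interp}) replace $\xi_N\cdot y$ by $\sqrt t\,\xi_N\cdot y+\sqrt{(1-t)\rho_*}\,\eta'$, where $\eta'$ is a new standard Gaussian variable and $t\in[0,1]$. For a bounded function $O$ of two replicas,
\[
\frac d{dt}\av O_t=s\av{O\,(\Delta_{12}-2\Delta_{13}-2\Delta_{23}+3\Delta_{34})}_t,\qquad
\Delta_{ll'}=\sigma_N^l\sigma_N^{l'}(\rho_{ll'}-\rho_*).
\]
As $|\Delta_{ll'}|\le2$, Gronwall's lemma and (\ref{conc}) give $\av{|\rho_{12}-\rho_*|}_t\le C/\sqrt N$ for all $t$. Taking then $O=\sigma_N^1\sigma_N^2$, we find $q_*=Q(a+s\rho_*)+O(N^{-1/2})$. Since $a+s\bar\rho=r\bar\rho$,
\begin{equation}\label{c1}
|q_*-\bar q|\le r|\rho_*-\bar\rho|+O(N^{-1/2}).
\end{equation}

For the other party we integrate by parts, first on the sphere and then in $\xi,\tilde\eta$:
\begin{align*}
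(k-1)\rho_*&=\av{(\sqrt s\,\xi^T\sigma^1+\sqrt{bN}\,\tilde\eta)\cdot(y^2-\rho_{12}y^1)}\\
&=N\av{(sq_{12}+b)(1-\rho_{12}^2)-2(sq_{13}+b)(\rho_{23}-\rho_{12}\rho_{13})} .
\end{align*}
By (\ref{conc}), $\alpha\rho_*=(sq_*+b)(1-\rho_*)^2+O(N^{-1/2})$. Subtracting (\ref{rho}),
\[
(\rho_*-\bar\rho)\big[\alpha+r\bar q(2-\rho_*-\bar\rho)\big]=s(q_*-\bar q)(1-\rho_*)^2+O(N^{-1/2}).
\]
Hence $|\rho_*-\bar\rho|\le10|q_*-\bar q|+O(N^{-1/2})$. For $r\le1/20$, this and (\ref{c1}) show that both differences are $O(N^{-1/2})$.

\emph{Step 5: the three estimates.} Along our path (\ref{stream}) gives
\[
\frac{du}{ds}=\frac{\bar q\bar\rho}2-\frac12\av{(q_{12}-\bar q)(\rho_{12}-\bar\rho)}=\frac{\bar q\bar\rho}2+O(1/N).
\]
At $s=0$ we have $b=r\bar q=\alpha\bar\rho/(1-\bar\rho)^2$. The first estimate follows from (\ref{chiu}) and (\ref{chil}).

From now on $s=r$. The gradient in $\xi$ of $2\sqrt r\,L'(r)=\omega(\sigma\cdot\xi y)$ is
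\[
\omega(\sigma\otimes y)+\sqrt r\,\Cov_\omega(\sigma\cdot\xi y,\sigma\otimes y).
\]
By (\ref{vars}) its Euclidean norm is typically at most $C\sqrt N$, and it is always at most $\sqrt N+N\|\xi\|$. The Gaussian Poincar\'e inequality gives the second estimate.

Finally, $\Xi$ is independent of the vectors $\xi_i-\Xi/\sqrt N$. Integration by parts in $\Xi$ yields, for every $r>0$,
\begin{equation}\label{covxi}
\Cov\big(L(r),|\Xi|^2\big)=\sqrt{rN}\,\Big\langle\frac1N\sum_i\sigma_i\;\Xi\cdot y\Big\rangle .
\end{equation}
Now $B=\sqrt{rN}\tanh(h)\,\Xi$, so $\Xi\cdot y\ge|\Xi|/2$ on $\mathcal C$. Typically we also have $N^{-1}\sum_im_i(y)\ge\tanh h-2\sqrt r\ge1/3$ for all $y$. Thus (\ref{covxi}) is at least $(\frac16-o(1))\sqrt{rNk}$, which is the third estimate.
\end{proof}

\section{Coexistence and violation of the bound}\label{s:example}

We now tune $\beta$ and $h$ so that $\Phi$ has two global maxima in the range (\ref{range}). Put $\theta=\alpha^{1/6}$. Until $N$ reappears, the symbols $o$ and $O$ refer to $\theta\to0$, with absolute constants.

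With $T=\tanh^2h$, the heat equation gives $g(r)=g_0+g_1r+g_2r^2-g_3r^3+O(r^4)$, where
\[
g_1=\frac{1-T}2,\qquad g_2=\frac{(1-T)(3T-1)}4,\qquad g_3=\frac{(1-T)(15T-15T^2-2)}6 .
\]
The expansion may be differentiated, since the derivatives of $g$ are bounded uniformly in $h$. Let $h_*>1/2$ be defined by $T=1/3$. There $g_2$ has a simple zero, while $g_1=1/3$ and $g_3=4/27$. For small $\theta$ we can therefore choose $h\to h_*$ and $\beta\to3/2$ through
\begin{equation}\label{tune}
g_2=2\theta g_3,\qquad \frac1{2\beta}=g_1+(1-\lambda)g_3\theta^2,\qquad|\lambda|\le\frac1{10},
\end{equation}
with $\lambda$ still free. Then
\[
\Phi_0(r):=g(r)-g_0-\frac r{2\beta}=g_3\big[-r(r-\theta)^2+\lambda\theta^2r\big]+O(r^4).
\]
By (\ref{av}), $\Phi=g_0+\Phi_0+\Phi_1$, where
\[
\Phi_1(r)=\min_{0<v\le r}\Big[g(r-v)-g(r)+\frac v2+\frac\alpha2\Big(\log\frac v{\alpha\beta}+\frac rv\Big)\Big].
\]
Recall that $0\le g'\le1/2$. Choosing $v=\min(r,\sqrt{\alpha r})$ for the upper bound, and using $\log x\le x-1$ for both bounds, we get
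\begin{equation}\label{phi1}
\Phi_1(r)\le2\sqrt{\alpha r}\quad(r>0),\qquad \Phi_1(r)\ge0\quad(r\ge\alpha\beta).
\end{equation}

Let us first exclude the large radii. At $h=h_*$, symmetrization in $\eta$ gives
\[
g(r)-g_0=\frac12\E\log\frac{2+\cosh(2\sqrt r\,\eta)}3<\frac r3\qquad(r>0).
\]
Here we used $(2+\cosh2x)/3<e^{2x^2/3}$ for $x\neq0$, which follows from $3^{n-1}\le(2n-1)!!$ by comparing the two power series. Moreover $g(r)/r\to0$ at infinity, and $g$ is $1$-Lipschitz in $h$. So for each fixed $r_0>0$ and all small $\theta$, the ratio $\Phi_0(r)/r$ is below a negative constant on $[r_0,\infty)$.

If $r_0$ is a small absolute constant, the expansion gives $\Phi_0(r)\le-g_3r^3/8$ on $[2\theta,r_0]$. Altogether $\Phi_0(r)\le-g_3\theta^2r/2$ for $r\ge2\theta$, while $\Phi_1(r)\le2\theta^{5/2}r$ there. Since $\Phi(\alpha\beta)\ge g_0-O(\theta^8)$, every maximizer of $\Phi$ is smaller than $2\theta$. By (\ref{crit}) and (\ref{tune}) it also satisfies $\alpha/r\le\alpha/v=O(\theta^2)$. Hence all maximizers lie in the interior of
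\[
J=[\alpha/\kappa,\,2\theta],
\]
and for small $\theta$ Proposition \ref{p:small} applies on the whole of $J$. Together with (\ref{lapl}) and Theorem \ref{th:upper}, this proves that $A_N\to A^{RS}$ for every $\lambda$ in (\ref{tune}).

We now choose $\lambda$. By (\ref{phi1}), uniformly in $\lambda$ and in $0<x\le2$,
\begin{equation}\label{landau}
\frac{\Phi(\theta x)-g_0}{g_3\theta^3}\le-x(x-1)^2+\lambda x+o(1),
\end{equation}
with equality when $x\ge\beta\theta^5$. Let $M_1(\lambda)$ and $M_2(\lambda)$ be the maxima of the left side on $(0,1/3]$ and on $[1/3,2]$. They are continuous in $\lambda$, and
\begin{align*}
M_1&\le\lambda/3+o(1),&M_2&\ge\lambda-o(1)&&\text{if }\lambda\ge0,\\
M_1&\ge-o(1),&M_2&\le\lambda/3+o(1)&&\text{if }\lambda\le0 .
\end{align*}
So $M_1=M_2$ at some $\lambda=o(1)$, which we fix. By (\ref{landau}), $\Phi$ then has two global maximizers
\begin{equation}\label{two}
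r_1=o(\theta),\qquad r_2=\theta(1+o(1)).
\end{equation}
The derivative $\partial_\beta\Phi(r)=(r-\alpha\beta)/2\beta^2$ takes different values at $r_1$ and $r_2$. Thus $A^{RS}$ is not differentiable in $\beta$ at this point.

It remains to let the two phases compete. Fix $\theta$ small and let $N\to\infty$. Denote by $\Delta$ the centered version of $L(r_2)-L(r_1)$. By Proposition \ref{p:small}, (\ref{covxi}) and (\ref{two}),
\[
\Cov(\Delta,|\Xi|^2)\ge\tfrac17N\sqrt{\alpha r_2}-\sqrt{r_1Nk}\ge cN .
\]
As $\Var|\Xi|^2=2k$, this forces $\E\Delta^2\ge cN$. Gaussian concentration gives $\E\Delta^4\le CN^2$, so by H\"older's inequality
\[
\E|\Delta|\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}\ge c\sqrt N .
\]
Both $\Lambda(r_1)$ and $\Lambda(r_2)$ have mean $NA^{RS}+O(\log N)$. Therefore (\ref{lapl}) yields
\[
NA_N\ge\E\max_{j=1,2}\Lambda(r_j)-C\log N\ge NA^{RS}+\tfrac12\E|\Delta|-C\log N .
\]

For the opposite inequality we use (\ref{lapu}). On $J$, Proposition \ref{p:small} gives $\E\Lambda\le NA^{RS}+C\log N$ and
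\[
\E\sup_J|\Lambda-\E\Lambda|\le\sqrt{\Var L(2\theta)}+\int_J\sqrt{\Var L'(r)}\,dr\le C\sqrt N .
\]
Outside $J$ we have $\Phi\le A^{RS}-c$. By Proposition \ref{p:upper} and Gaussian concentration, $\E\max_{\mathcal G\setminus J}(\Lambda-NA^{RS})_+\to0$. We collect what we have proved.

\begin{theorem}\label{th:lower}
There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0)$ one can find $\beta_\alpha,h_\alpha>0$, with $\beta_\alpha\to3/2$ and $\tanh^2h_\alpha\to1/3$ as $\alpha\to0$, for which the following holds.
\begin{enumerate}
\item For $h=h_\alpha$ and all $\beta$ near $\beta_\alpha$ we have $\lim_NA_N=A^{RS}$. At $\beta_\alpha$ this value is attained by two different solutions of (\ref{self}), and it is not differentiable in $\beta$.
\item At $(\alpha,\beta_\alpha,h_\alpha)$ there are $c,C>0$ such that, for all large $N$,
\[
\frac c{\sqrt N}\le A_N-A^{RS}\le\frac C{\sqrt N}.
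\]
\end{enumerate}
\end{theorem}

\begin{remark}
At this point $\E\log Z_N$ is not superadditive, even up to an error $o(\sqrt N)$. Otherwise $A_{2N}\ge A_N-o(N^{-1/2})$. Summing along $N,2N,4N,\dots$ would then give $A_N\le A^{RS}+o(N^{-1/2})$.
\end{remark}

\section{Fluctuations of the order parameters at coexistence}\label{s:fluct}

Let us return to the interpolation of \cite{BGG}. Given a solution of (\ref{self}) and $t\in[0,1]$, let $\av\cdot_t$ now refer to the Boltzmann weight
\[
\exp\Big(\sqrt{\tfrac{t\beta}N}\,\sigma\cdot\xi z+\sqrt{1-t}\,\big(\sqrt{\alpha\beta\bar p}\,\eta\cdot\sigma+\sqrt{\beta\bar q}\,\tilde\eta\cdot z\big)+\tfrac{(1-t)\beta(1-\bar q)}2|z|^2+h\sum_i\sigma_i\Big),
\]
with $z$ integrated against the standard Gaussian measure. Put $p_{12}=z^1\cdot z^2/\alpha N$. The field does not affect the $t$-derivative, so the sum rule of \cite{BGG} reads
\begin{equation}\label{sumrule}
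A_N=\mathcal A(\bar q,\bar p)-\frac{\beta\sqrt\alpha}{2N}\int_0^1\mathcal D_N(t)\,dt+O(1/N),
\end{equation}
where $\mathcal D_N(t)=N\sqrt\alpha\,\av{(q_{12}-\bar q)(p_{12}-\bar p)}_t$. The last term comes only from $k/N-\alpha$.

The nine equations of \cite[Sec.~4]{BGG} concern three triples $\mathbf a,\mathbf d,\mathbf g$. They stand for the rescaled $qq$, $qp$ and $pp$ correlations between the replica pairs $(12,12)$, $(12,13)$ and $(12,34)$. In particular the first component of $\mathbf d$ is the prediction for $\mathcal D_N$. In the time $\tau=\beta\sqrt\alpha\,t$ the equations can be written as
\begin{equation}\label{nine}
\dot{\mathbf a}=2\,\mathbf a*\mathbf d,\qquad
\dot{\mathbf d}=\mathbf a*\mathbf g+\mathbf d*\mathbf d,\qquad
\dot{\mathbf g}=2\,\mathbf g*\mathbf d,
\end{equation}
where $*$ is the symmetric bilinear product on $\R^3$ with
\[
x*x=\big(x_1^2-4x_2^2+3x_3^2,\ \ 2x_1x_2-2x_2^2-6x_2x_3+6x_3^2,\ \ 2x_1x_3+4x_2^2-16x_2x_3+10x_3^2\big).
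\]
The initial data are those of the one-body measure at $t=0$, so $\mathbf d(0)=0$.

The forms $\ell_1(x)=x_1-2x_2+x_3$ and $\ell_2(x)=x_1-4x_2+3x_3$ are multiplicative for $*$. With $P_j=\ell_j(\mathbf a(0))\ell_j(\mathbf g(0))$ we then find
\[
\big(\ell_j(\mathbf a),\ell_j(\mathbf d),\ell_j(\mathbf g)\big)=\frac{\big(\ell_j(\mathbf a(0)),\,P_j\tau,\,\ell_j(\mathbf g(0))\big)}{1-P_j\tau^2}.
\]
The common kernel of $\ell_1,\ell_2$ is spanned by $(1,1,1)$, whose square is zero. So the three remaining components solve a linear system. Thus (\ref{nine}) is regular up to $t=1$ as soon as $\alpha\beta^2P_j<1$ for $j=1,2$.

At $t=0$ each $z_\mu$ is Gaussian with variance $1/d$, and its mean has second moment $\bar p$. Hence $\ell_1(\mathbf g(0))=d^{-2}$ and $\ell_2(\mathbf g(0))=d^{-1}(d^{-1}-2\bar p)$. With $a,v$ as in (\ref{crit}), we also have $\ell_1(\mathbf a(0))=\E\cosh^{-4}(\sqrt a\,\eta+h)\le1$ and $\ell_2(\mathbf a(0))=Q'(a)$. Therefore
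\[
\alpha\beta^2P_1\le\frac{v^2}\alpha=\frac a{\bar q},\qquad
\alpha\beta^2P_2=\frac{v(v-2a)}\alpha\,Q'(a).
\]

Consider the two solutions (\ref{two}). For both of them $a/\bar q=O(\theta)$ and $Q'(a)=-2g''(a)=4g_3(3a-2\theta)+O(\theta^2)$. At $r_2$ we have $v=O(\theta^{7/2})$ and $a\sim\theta$, so $P_2<0$. At $r_1$, (\ref{crit}) gives $\alpha/v\sim2g_3\theta^2$, while $|v-2a|=o(\theta)$, so $\alpha\beta^2P_2=o(1)$. Decreasing $\alpha_0$ if necessary, and inserting Theorem \ref{th:lower} in (\ref{sumrule}), we reach our last statement.

\begin{theorem}\label{th:fluct}
At the point $(\alpha,\beta_\alpha,h_\alpha)$ of Theorem \ref{th:lower}, for each of the two coexisting solutions, the system (\ref{nine}) has a bounded solution on $0\le t\le1$. Nevertheless, for large $N$,
\[
-C\sqrt N\le\int_0^1\mathcal D_N(t)\,dt\le-c\sqrt N .
\]
\end{theorem}

\section{Conclusion and outlook}\label{s:end}

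In a nonzero uniform field, the replica symmetric sum rule of the analogical network becomes an inequality at the price of a term $N^{-1/2}\log N$, and the exponent $1/2$ cannot be improved. The obstruction appears at points where the replica symmetric formula is exact in the limit. So no other choice of interpolation can give the remainder a favorable sign at all parameters. The same points show that, in a field, the regularity of the Gaussian fluctuation equations does not exclude a phase transition.

Two questions are left open: whether the logarithm in Theorem \ref{th:upper} can be removed, and up to which load the coexistence persists.

\end{document}
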